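\documentclass{llncs}
\usepackage{amsmath,amssymb,multicol,geometry}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\,\mathcal U\,}
\newcommand{\W}{\,\mathcal W\,}
\newcommand{\Z}{\mathbb Z}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\one}{\mathrm{one}}
\newcommand{\pf}{\noindent{\bf (proof)} }
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\nopagebreak\smallskip\noindent}

\begin{document}

\title{On the Complexity of Minimal Unsatisfiable LTL Formulas of Deficiency One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The deficiency of an LTL formula in negation normal form is one plus its number of conjunctions and binary temporal operators, minus its number of variables. We prove that (1) every formula which is minimal unsatisfiable with respect to subformula occurrences has deficiency at least 1, and (2) recognizing such formulas of deficiency 1 is coNP-complete. This lowest level is polynomial for CNF and QCNF, whereas the unrestricted LTL problem is PSPACE-complete. The upper bound comes from models of cubic size, built with the help of rotations of the circle. For comparison, we show that every fixed deficiency from 3 on is PSPACE-complete. For deficiency 2 we obtain only coNP-hardness and membership in PSPACE.
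\end{abstract}

\section{Introduction}

An unsatisfiable formula of Linear Temporal Logic (LTL) is minimal unsatisfiable (MU) if weakening any one of its subformula occurrences makes it satisfiable \cite{Sch}. Hantry, Sa\"is and Hacid \cite{HSH} proved that recognizing these formulas is PSPACE-complete. Their paper ends with the observation that deficiency, which lowers the complexity for quantified Boolean formulas, has no temporal counterpart. It also suggests what to count, since its weakest weakenings treat $\wedge$, $\mathcal U$ and $\mathcal W$ as conjunctive, and $\vee,\X,\F,\G$ as non-conjunctive. We define deficiency accordingly and study the following problems. A formula is \emph{tight}, roughly, if erasing its operators $\X,\F,\G$ leaves a propositional MU of deficiency 1.

\begin{multicols}{2}
\begin{center}
{\bf MU($k$)-decision problem}\\
{\bf input}: an LTL formula $f$ of deficiency $k$\\
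{\bf output}: whether $f$ is MU.

\columnbreak
{\bf Tight satisfiability problem}\\
{\bf input}: a tight LTL formula $f$\\
{\bf output}: whether $f$ has a model.
\end{center}
\end{multicols}

The deficiency of a CNF is its number of clauses minus its number of variables. It is positive for every MU, by Tarsi's lemma \cite{AL}. The MUs of deficiency 1 have a tree structure \cite{DDK,Ku00}, and each fixed level is recognizable in polynomial time \cite{FKS}. For minimal false QCNF, level 1 is polynomial \cite{KZ06} and each fixed level is in $D^P$ \cite{KZ08}. The parameter was extended to non-clausal formulas in \cite{KZ07}, and our definition agrees with that one on propositional formulas. Kullmann and Zhao \cite{KuZ} survey the generalizations in which Tarsi's lemma holds and the lowest level is polynomial. For LTL, satisfiability has been classified by operators \cite{SC}, by depth and number of variables \cite{DS}, by clause shape \cite{AKRZ} and by width parameters \cite{LM}. Time brings arithmetic into the lowest level. For instance $\G(x\vee\X x)\wedge\G(\neg x\vee\X^k\neg x)$ has deficiency 1, and it is MU exactly when $k$ is even. Formulas of this shape, with clauses of any length, correspond to two-element sets of partial words. Their avoidability is studied in \cite{BS09,BS10}, where the parity criterion and further unavoidable families are found. We do not claim such families as new. We need uniform polynomial bounds on the periods of solutions and on the length of the windows that contain a contradiction, and we prove these directly. The method is borrowed from view-obstruction and lonely runner problems \cite{Cu,GK}.

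We show that (1) Tarsi's lemma holds for LTL and (2) MU(1)-decision is coNP-complete. The main step is that every satisfiable tight formula has an ultimately periodic model of cubic size. No bound is placed on the number of variables, on the nesting of $\X,\F,\G$, or on the signs and lengths of the disjunctions. Thus the lowest level is intractable unless P\,=\,NP, and it is easier than the general problem unless NP\,=\,PSPACE.

Section 2 fixes the definitions. In Section 3 we reduce MU(1)-decision to tight satisfiability, and we treat in turn two clauses, trees of clauses and arbitrary tight formulas. We then give the lower bound and a short comparison with larger deficiencies. Section 4 says what remains open.

\section{Preliminaries}

\head{LTL and minimal unsatisfiability}
Formulas are built from literals with $\wedge,\vee,\X,\F,\G,\mathcal U,\mathcal W$ and are interpreted over $\mathbb N$ as usual. They are in negation normal form and contain no constants, so $\F$ and $\G$ are primitive. The notation $\X^k$ abbreviates $k$ symbols. A formula is \emph{MU} if it is unsatisfiable and replacing any one literal occurrence by TRUE makes it satisfiable. By monotonicity, this is the same as allowing any subformula occurrence to be replaced, as in \cite{HSH,Sch}.

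\begin{definition}(Deficiency)
$\delta(f)=1+(\text{number of occurrences of }\wedge,\mathcal U,\mathcal W\text{ in }f)-(\text{number of variables of }f)$.
\end{definition}

Counting only $\wedge$ would not give a positive parameter. The formula $\G(a\U b)\wedge\G((\X\neg a)\U\neg b)$ is MU, with two variables and one conjunction.

\head{Skeletons}
We use the standard definitional translation. Each node $v$ of the syntax tree of $f$ receives a fresh variable $z_v$. The \emph{skeleton} $S(f)$ is the CNF with the following clauses:
\begin{itemize}
\item $z_v$, if $v$ is the root;
\item $\neg z_v\vee\ell$, if $v$ is an occurrence of the literal $\ell$;
\item $\neg z_v\vee z_c\vee z_{c'}$, if $v$ is a disjunction with children $c,c'$;
\item $\neg z_v\vee z_c$, for each child $c$ of any other node $v$.
\end{itemize}
Its deficiency is $\delta(f)$. If $f$ has no $\mathcal U$ or $\mathcal W$, each clause stands for a temporal \emph{constraint}. The root clause is required at time 0 and the other clauses at all times. At a node labeled $\X$, $\F$ or $\G$, that operator is put in front of $z_c$. Every model of the constraints is a model of $f$. Conversely, a model of $f$ satisfies the constraints when each $z_v$ is given the truth value of the subformula at $v$.

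\head{Tree formulas}
An \emph{autarky} of a CNF is a partial assignment to its variables which satisfies every clause containing an assigned variable. A literal is \emph{pure} if it occurs and its complement does not. A CNF is a \emph{tree formula} if there is a binary tree, with the variables as inner nodes and the clauses as leaves, such that for each variable $x$:
\begin{itemize}
\item $x$ occurs only in one of the two subtrees below $x$, and $\neg x$ only in the other;
\item both $x$ and $\neg x$ occur.
\end{itemize}
We use two known facts.
\begin{description}
\item[(F1)] If a CNF has no nonempty autarky, then each of its proper subsets has smaller deficiency \cite{AL,Ku03}.
\item[(F2)] The minimal unsatisfiable CNFs of deficiency 1 are exactly the tree formulas, and they are recognizable in polynomial time \cite{DDK,Ku00}.
\end{description}

\begin{definition}(Tight formula)
An LTL formula $f$ is tight if it contains no $\mathcal U$ or $\mathcal W$ and $S(f)$ is a tree formula.
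\end{definition}

\head{Shift clauses}
A \emph{shift clause} is a disjunction of terms $\ell[i]$, where $\ell$ is a literal and $i\in\Z$ is an \emph{offset}. Its instance at time $t$ holds if, for one of these terms, $\ell$ is true at time $t+i$. Its \emph{diameter} is the largest difference between two of its offsets. A \emph{system} is a finite family of shift clauses, and its skeleton is the CNF obtained by forgetting the offsets. A \emph{solution on an interval} of $\Z$ satisfies all the instances whose positions lie in that interval. A \emph{periodic solution} is a periodic solution on all of $\Z$. A \emph{tree system} is a system whose skeleton is a tree formula.

We write $\|\theta\|$ for the distance from $\theta$ to the nearest integer and $\nu$ for the 2-adic valuation.

\section{Complexity results}

\head{Tarsi's lemma for LTL}

\begin{theorem}\label{tarsi}
Every MU formula has deficiency at least 1. A formula is MU of deficiency 1 iff it is tight and unsatisfiable.
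\end{theorem}

\pf Let $f$ be MU, and suppose that $\alpha$ is a nonempty autarky of $S(f)$. Call a structure an $\alpha$-structure if the variables of $f$ assigned by $\alpha$ keep these values at all times. The form of the clauses gives three properties.
\begin{enumerate}
\item If $\alpha(z_v)=1$, then $\alpha$ satisfies a literal below $v$, and the subformula at $v$ holds at all times in every $\alpha$-structure. This follows by induction on $v$.
\item If $\alpha(z_v)=0$, then $v$ is not the root. Either its parent has value 0, or its parent is a disjunction whose other child has value 1.
\item If $\alpha$ falsifies the literal at a leaf $v$, then $\alpha(z_v)=0$.
\end{enumerate}
By 1 and 2, $\alpha$ assigns some variable of $f$. Obtain $g$ from $f$ by replacing all literals on assigned variables by TRUE. By minimality $g$ has a model, which we may take to be an $\alpha$-structure. In this structure, each replaced literal is either always true or, by 1--3, lies below a disjunction of $f$ which is always true. So $f$ holds as well, a contradiction.

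Hence (F1) applies, and comparison with the empty subset gives $\delta(f)\ge1$. Assume $\delta(f)=1$. All proper subsets of $S(f)$ have deficiency at most 0. By Hall's theorem the clauses of a proper subset can be matched to distinct variables occurring in them, so the subset is satisfiable. The whole of $S(f)$ is unsatisfiable, since a model would give a constant model of $f$. By (F2), $S(f)$ is a tree formula. If $f$ contained $g\U h$ or $g\W h$, delete the clause linking that node to $g$. A model of the other clauses would still give a constant model of $f$, because $h$ implies both $g\U h$ and $g\W h$. So $f$ is tight.

Conversely, a tight formula has deficiency 1. Deleting the clause of a literal occurrence from its skeleton leaves a satisfiable CNF. This gives a constant model of the formula weakened at that occurrence. \qed

\head{Two clauses over one variable}
A tree system with one variable $x$ is a \emph{pair} $(A,B)$ of nonempty finite sets, the offsets of $\neg x$ and of $x$. We identify a solution with the set $Z$ of times at which $x$ is true. It must contain no translate of $A$ and meet every translate of $B$. Complementing $Z$ exchanges $A$ and $B$.

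For real $\theta$, let $\gap(A\theta)$ be the length of the longest arc into which the points of $A\theta$ cut $\mathbb R/\Z$. Call $(A,B)$ \emph{rotational} if
\[
\gap(A\theta)+\gap(B\theta)\le1\quad\text{for some }\theta .
\]
For $A=\{0,a\}$ this reads $\gap(B\theta)\le\|a\theta\|$. The property makes sense for sets of rationals. It is preserved by enlarging either set, translating either set, scaling both, and exchanging them. If $\nu(a)=\nu(q)$, then $\theta=2^{-\nu(a)-1}$ shows that $(\{0,a\},\{0,q\})$ is rotational. Therefore:
\begin{equation}\label{par}
\text{in a non-rotational pair, differences of $A$ and of $B$ never have the same valuation.}
\end{equation}
Here and below, differences are taken between distinct elements.

\begin{lemma}\label{rot}
A rotational pair of integer sets of diameter at most $N$ has a periodic solution of period at most $2N$.
\end{lemma}

\pf The function $\gap(A\theta)+\gap(B\theta)$ is continuous and 1-periodic, and it equals 2 at 0. It is piecewise of the form $m\theta+m'$, with $m,m'\in\Z$ and $|m|\le2N$. So the least $\theta>0$ at which it equals 1 is rational, with denominator at most $2N$. Let $Z$ be the set of $t$ such that $t\theta\bmod1$ lies in $[0,\gap(B\theta))$. This arc meets every translate of $B\theta$. Its complement is a half-open arc of length $\gap(A\theta)$, so it meets every translate of $A\theta$. \qed

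\begin{lemma}\label{para}
For all nonzero rationals $a,b,e$, the pair $(\{0,b\},\{0,a,e,a+e\})$ is rotational. The case $a=\pm e$ is included.
\end{lemma}

\pf By scaling and translating, assume $b=1$ and $a,e>0$.

Suppose first that neither $a$ nor $e$ is an even integer. The mean of $\cos2\pi a\theta$ over $\theta\in\frac12+\Z$ is then 0 or $-1$, and likewise for $e$. So some such $\theta$ satisfies $\cos2\pi a\theta+\cos2\pi e\theta\le0$. Writing $\alpha=\|a\theta\|$ and $\epsilon=\|e\theta\|$, this means $\alpha+\epsilon\ge\frac12$. Say $\epsilon\le\alpha$. The four arcs have lengths $\epsilon$, $\alpha-\epsilon$, $\epsilon$ and $1-\alpha-\epsilon$, all at most $\frac12=\|\theta\|$.

Otherwise, by symmetry, $a=2k$ for an integer $k\ge1$. Let $n$ be the denominator of $e$. Choose $\theta_0\in\frac12+\Z$ and $\varphi$ with $e\theta_0\equiv\frac12+\varphi\pmod 1$ and $|\varphi|\le1/(2n)$. Put
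\[
\eta=-\varphi/(2k+e-1),\qquad \theta=\theta_0+\eta .
\]
If $e=1$ then $\varphi=0$. In all other cases $n(2k+e-1)\ge2k+1$. Thus $|\eta|\le1/(4k+2)$. Modulo 1, the points $0$, $a\theta$ and $(a+e)\theta$ are $0$, $2k\eta$ and $\frac12+\eta$. They cut arcs of lengths $2k|\eta|$, $\frac12-(2k-1)|\eta|$ and $\frac12-|\eta|$. All are at most $\frac12-|\eta|=\|\theta\|$. \qed

\begin{lemma}\label{triple}
Up to translation, all but finitely many three-element sets $B\subset\mathbb Q$ for which $(\{0,1\},B)$ is not rotational have one of two types:
\begin{description}
\item[(I)] $B=\{u,v,w\}$ with $u+w-2v=\pm1$;
\item[(II)] $B=\{-1,1,d\}$ with $1/d\in\Z$.
\end{description}
\end{lemma}

\pf {\bf A-} We first show that all but finitely many of these triples have a difference equal to 1 or 2, or satisfy $u+w-2v\in\{\pm1,\pm3\}$ in some order. Suppose that an infinite sequence of distinct triples does neither.

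Scale each pair to $(\{0,a\},\{0,p,p+q\})$, where $(a,p,q)$ is a primitive integer vector, and put $r=-p-q$. The numbers $a,p,q,r$ are nonzero. Writing $g_3=1-g_1-g_2$, consider the convex body
\[
P=\{(\alpha,g_1,g_2)\ :\ g_1,g_2,g_3\le\min(\alpha,1-\alpha)\}.
\]
It has nonempty interior, and $g_1,g_2,g_3\ge0$ on it. If $\theta(a,p,q)$ were congruent to a point of $P$, the $g_i$ would be the three arc lengths and the pair would be rotational. So the circle $\{\theta(a,p,q)\}\subset(\mathbb R/\Z)^3$ misses $P$.

Pass to a subsequence along which each integer vector is eventually always, or eventually never, orthogonal to $(a,p,q)$. The vectors of the first kind form a group $\Lambda$. The Fourier coefficients of the Haar measures of the circles converge to the indicator of $\Lambda$. So these measures converge weakly to the Haar measure of the annihilator of $\Lambda$, which therefore misses the interior of $P$. In particular $\Lambda\neq0$. Since the vectors $(a,p,q)$ are distinct and primitive, $\Lambda$ has rank 1.

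A generator of $\Lambda$ is thus a nonconstant linear form with no integer value in the interior of $P$. After adding an integer, it maps $P$ into $[0,1]$. Write the resulting function as
\[
\lambda=k\alpha-l_1g_1-l_2g_2-l_3g_3,\qquad k,l_i\in\Z,\qquad s=l_1+l_2+l_3 .
\]
The body $P$ contains the three points with $\alpha=\frac12$, one $g_i$ equal to 0 and the others equal to $\frac12$. Hence $h_i=k-s+l_i$ belongs to $\{0,1,2\}$. Replacing $\lambda$ by $1-\lambda$ if necessary, assume that $h=h_1+h_2+h_3\le3$. The body also contains $(\frac13,\frac13,\frac13)$ and $(\frac23,\frac13,\frac13)$, so $k-s$ and $2k-s$ are nonnegative. Their sum is $h$ and their difference is $k$. Thus $|k|\le h$ and $k\equiv h\pmod2$, and eventually
\[
ka=h_1p+h_2q+h_3r .
\]
Up to order there are six possibilities for $(h_1,h_2,h_3)$.
\begin{itemize}
\item $(0,0,0)$ makes $\lambda$ constant, and $(1,1,1)$ gives $a=0$. Both are impossible.
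\item $(1,0,0)$ and $(2,0,0)$ give a difference $\pm a$, and $(1,1,0)$ gives a difference $\pm2a$.
\item $(2,1,0)$ gives $p-r\in\{\pm a,\pm3a\}$, and $p-r$ has the form $u+w-2v$.
\end{itemize}
Each case contradicts the choice of the sequence.

{\bf B-} It remains to examine these relations. A difference equal to 1 is excluded by (\ref{par}). Suppose that $d$ is not the inverse of an integer. Then $\{\theta:d\theta\in\Z\}$ has a nontrivial image in $\mathbb R/\Z$, so it contains some $\theta$ with $\|\theta\|\ge\frac13$. For this $\theta$ we have $\gap(\{-\theta,0,\theta\})\le\|\theta\|$.

A triple with a difference equal to 2 is a translate of $\{-1,1,d\}$, so it is rotational unless it has type (II). A triple with $u+w-2v=\pm3$ is, up to reflection and translation, $\{-1,d,1-d\}$ with $d\ne\frac12$. One of $d$ and $1-d$ is not the inverse of an integer, say $d$. Then $B\theta\equiv\{-\theta,0,\theta\}$ for the above $\theta$, and the pair is rotational. The remaining relation is type (I). \qed

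\begin{lemma}\label{class}
Up to translations, scaling and exchange, all but finitely many non-rotational pairs with $|A|,|B|\ge2$ have $A=\{0,1\}$ and satisfy one of the following: $|B|=2$; $B$ has type (I) or (II); or $B$ has type
\begin{description}
\item[(III)] $B=\{-1,1,d,2d\}$ with $1/d\in\Z$ and $|d|<\frac12$.
\end{description}
\end{lemma}

\pf At each stage, call \emph{sporadic} the finitely many exceptions found so far. All subpairs of a non-rotational pair are non-rotational. Note that types (II) and (III) have diameter 2.

{\bf A-} Let $A=\{0,1\}$ and $|B|=4$. Suppose that no triple of $B$ has type (II). Then each triple satisfies an equation $u+w-2v=c$, with $c$ in a fixed finite set. There are finitely many such systems of four equations. The difference of two solutions of one system consists of four numbers, any three of which form an arithmetic progression in some order. Such numbers are all equal. So $B$ has finitely many possibilities up to translation.

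Otherwise $B=\{-1,1,d,d'\}$ with $1/d\in\Z$ and $|d|\le\frac12$. If $\{1,d,d'\}$ or $\{-1,d,d'\}$ is sporadic, there are finitely many possibilities. If not, the first of these triples has type (I) or diameter 2. This puts $(d,d')$ on one of the lines
\[
d+d'\in\{1,3\},\qquad 2d-d'\in\{0,2\},\qquad 2d'-d\in\{0,2\},\qquad d'-d=2 .
\]
The second triple gives the same list with the constants negated. Distinct lines meet in at most one point. The only lines in both lists are $d'=2d$ and $d=2d'$, and they give type (III).

{\bf B-} Let $A=\{0,1\}$ and $|B|\ge5$. The quadruples of $B$ do not all have the same diameter, so one is sporadic. Three of its points and any further point of $B$ form a quadruple which is sporadic or of type (III). This leaves finitely many positions for the further point, hence finitely many sets $B$.

{\bf C-} Let $|A|=|B|=3$. By (\ref{par}) and exchange, assume that the least valuation of a difference occurs in $A$ and not in $B$. Two of the three positive differences of $A$ have this valuation. Call them $a_1,a_2$. They are distinct, for otherwise $A$ is an arithmetic progression and Lemma \ref{para} applies. The triple $B/a_i$ does not have type (I), because sums of differences of $B$ have larger valuation than $a_i$. It has type (II) for at most one $i$, since then $2a_i$ is the diameter of $B$. So $B/a_1$, say, is sporadic. After scaling to $a_1=1$ there are finitely many choices for $B$, then for $a_2$, and then for $A$.

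{\bf D-} For larger sets, fix a triple in each and scale them to one of the pairs of C. Exchanging a point of either triple for any other point of its set gives such a pair again. This leaves finitely many positions for each point. \qed

\begin{lemma}\label{two}
There is a constant $c$ such that, if a pair of integer sets of diameter at most $N\ge1$ has a solution on an interval of length $cN^2$, then it has a periodic solution of period at most $cN$.
\end{lemma}

\pf If $|A|=1$ or $|B|=1$, there is no solution on such an interval. Lemma \ref{rot} covers the rotational pairs.

A sporadic pair is, up to translations, $(gA_0,gB_0)$, where $g\le N$ is a positive integer and $(A_0,B_0)$ belongs to a fixed finite list of integer pairs. If $(A_0,B_0)$ has solutions on arbitrarily long intervals, it has a periodic one by the pigeonhole principle. Repeating each letter $g$ times gives period $O(N)$. Otherwise, restriction to a residue class modulo $g$ shows that solutions exist only on intervals of length $O(N)$.

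We now refute the other non-rotational pairs of Lemma \ref{class}, scaled so that $A=\{0,a\}$. Each argument stays within distance $O(N^2)$ of its starting point, which we take near the middle of the interval.

\emph{Case $B=\{0,q\}$.} Take $t\in Z$. Then $t\pm a\notin Z$, so $t\pm a\pm q\in Z$. Iterating, $t+ia+jq\in Z$ whenever $i\equiv j\pmod2$. Let $g=\gcd(a,q)$. By (\ref{par}), exactly one of $a/g$ and $q/g$ is even. So we may take $i=1+q/g$ and $j=-a/g$. This gives $t+a\in Z$, a contradiction.

\emph{Type (II)}: $B=\{-a,a,d\}$, where $d$ divides $a$. If $t\in Z$, then $t\pm a\notin Z$, so $t+d\in Z$. After $|a/d|$ steps we reach $t+a$ or $t-a$, a contradiction.

\emph{Type (III)}: $B=\{-a,a,d,2d\}$, where $d$ divides $a$. Now $t\in Z$ implies that $t+d$ or $t+2d$ is in $Z$. So $Z$ meets every two consecutive terms of $t,t+d,t+2d,\dots$ Since $d$ divides $a$ and is a difference of $B$, the first case applies inside this progression, with $q=d$.

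\emph{Type (I)}: $B=\{-p,0,q\}$, where $q=p+a$ after a choice of the sign of $a$. By (\ref{par}), neither $\nu(p)$ nor $\nu(q)$ equals $\nu(a)$, so $\nu(p)=\nu(q)$. Call $s$ \emph{empty} if $s,s+q\notin Z$, and suppose that $s$ is empty. Then $s-p\in Z$, so $s-q=s-p-a\notin Z$, and $s-q$ is empty. Hence $s-q-p\in Z$ too. Adding $a$ to these two elements of $Z$ shows that $s-2p$ is empty. By induction, for all $i,j\ge0$,
\[
s-iq-2jp\notin Z\qquad\text{and}\qquad s-iq-(2j+1)p\in Z .
\]
With $g=\gcd(p,q)$, the number $q/g$ is odd. Choose nonnegative $i,i',j,j'$ of size $O(N)$ with $i-i'=p/g$ and $2(j'-j)-1=q/g$. Then $s-i'q-2j'p=s-iq-(2j+1)p$, a contradiction. So no point far from the ends of the interval is empty, and the first case applies to $\{0,q\}$. \qed

\head{Tree systems}
The next lemma is propositional. It will allow us to solve a part of a tree and to satisfy the rest by constants.

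\begin{lemma}\label{tree}
Let $K$ be obtained from a tree formula $S$ by deleting clauses and literal occurrences.
\begin{enumerate}
\item If $K$ is nonempty and satisfiable, it has a pure literal.
\item If $K$ is minimal unsatisfiable, it is a tree formula. Moreover, some assignment to the variables absent from $K$ satisfies all the deleted clauses of $S$.
\end{enumerate}
\end{lemma}

\pf Suppose that $K$ is nonempty and has no pure literal. Each variable of $K$ is then a \emph{fork}, that is, a node with clauses of $K$ on both sides. Given an assignment, descend from the root. At a variable of $K$, go to the side whose literal is false. At any other node, go to a fixed side containing a clause of $K$. The clause reached is false, which proves 1.

A minimal unsatisfiable $K$ has no pure literal. Every fork occurs in it, since otherwise the clauses on one side of that fork would never be reached and could be deleted. So the forks form a tree for $K$. Now take a maximal subtree without clauses of $K$. It hangs from a node $y$ which is not a fork, and different such subtrees hang from different nodes. Make true the literal of $y$ belonging to that subtree. This satisfies at least one of its clauses. Restricted to its own variables, the subtree is a tree formula, hence minimal unsatisfiable. So these variables can satisfy its other clauses. \qed

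\begin{lemma}\label{system}
There is a constant $c'$ with the following property. Consider a tree system with between 1 and $N$ variables, whose diameters sum to at most $N$. If it has a solution on an interval of length $c'N^2$, then it has a periodic solution of period at most $c'N$.
\end{lemma}

\pf {\bf A-} \emph{Elimination.} Suppose that a node $x$ has a leaf child in which the literal of $x$ has exactly one offset. Up to sign and shift, this leaf is $x[0]\vee E$. Replace each $\neg x[i]$ in the other subtree by $E$ shifted by $i$. Then remove the leaf, and put the other subtree in the place of $x$. The result is a tree system.

Visit the nodes once, from the bottom up, and apply this step whenever it is possible, unless $x$ is the last variable. A step increases a diameter by at most the diameter of the removed leaf. By induction, each clause of a processed subtree has diameter at most the sum of the original diameters in that subtree. So all diameters remain at most $N$.

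A solution on an interval survives a step if $N$ positions are discarded at each end. Conversely, a periodic solution of the new system extends to the old one with the same period: make $x$ true exactly when $E$ is false. It thus suffices to treat the final system. If it has one variable, Lemma \ref{two} concludes.

{\bf B-} \emph{Several variables remain.} Each leaf now contains the literal of its parent with at least two offsets. We show that such a system always has a periodic solution. Choose a node $x$ of height two, and a child $y$ of $x$ whose children are leaves. Up to signs and shifts, these leaves contain
\[
y[0]\vee y[a]\vee x[s]\qquad\text{and}\qquad\neg y[0]\vee\neg y[b],\qquad a,b\neq0 .
\]
The other child of $x$ is of one of two kinds.
\begin{itemize}
\item It is a leaf containing $\neg x[0]\vee\neg x[e]$, with $e\ne0$.
\item It is a node $y'$ whose leaves contain $y'[0]\vee\neg x[j]$ and $\neg y'[0]\vee\neg y'[e]$, with $e\ne0$. In this case, give $y'$ at time $t$ the value of $x$ at time $t+j$.
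\end{itemize}
In both cases this side is satisfied provided $x$ is never true at both $t$ and $t+e$.

By Lemmas \ref{rot} and \ref{para}, there is a sequence for $y$, of period at most $4N$, which is never true at both $t$ and $t+b$ and is true somewhere in each translate of $\{0,a,e,a+e\}$. Make $x$ true at $t+s$ exactly when $y$ is false at both $t$ and $t+a$. All clauses below $x$ then hold, using only the variables of this subtree. By Lemma \ref{tree}(2), constant values of the other variables satisfy the remaining clauses. \qed

\head{Small models of tight formulas}
We need one more tool, for systems with a satisfiable skeleton. A \emph{letter} is an assignment to all variables at one time.

\begin{lemma}\label{short}
Let $K$ be a system over $N$ variables, with offsets in $\{0,1\}$. Suppose that its skeleton is satisfiable and comes from a tree formula by deleting clauses and literal occurrences. Then any solution on a finite interval can be replaced by one of length at most $2N+1$ with the same first and last letters.
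\end{lemma}

\pf By Lemma \ref{tree}(1), repeatedly choosing a pure literal and removing the clauses that contain it empties the skeleton. List the chosen literals in order, and append one literal for each remaining variable, to get $\ell_1,\dots,\ell_N$. Each clause contains some $\ell_i$ and none of the complements of $\ell_1,\dots,\ell_i$.

For each $i$, make $\ell_i$ true at all positions at distance at least $i$ from both ends. Suppose that this falsifies a term of an instance of a clause as above. That term is the complement of some $\ell_j$ with $j>i$, at distance at least $j$ from both ends. All positions of the instance are then at distance at least $i$, so $\ell_i$ satisfies it. We therefore still have a solution. The positions at distance at least $N$ from both ends now carry the same letter, and we contract them to one. \qed

\begin{theorem}(Small models)\label{small}
Every satisfiable tight formula $f$ has an ultimately periodic model whose prefix and period have total length $O(|f|^3)$.
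\end{theorem}

\pf Let $N=O(|f|)$ be the number of variables of $S(f)$. Take a model of $f$, and give each $z_v$ the truth value of its subformula. If $v$ is labeled $\G$, then $z_v$ can only change from false to true. If $v$ is labeled $\F$, it can only change from true to false. So time splits into at most $N+1$ intervals, called \emph{phases}, on which all these variables are constant.

To each phase we attach a system, which the model solves on that phase:
\begin{itemize}
\item the clauses of literal occurrences, conjunctions and disjunctions, with offset 0;
\item $\neg z_v[0]\vee z_c[1]$, for each $\X$-node $v$ with child $c$;
\item $\neg z_v[0]$, for each $\F$-node or $\G$-node $v$ which is false in the phase;
\item $z_c[0]$, for each $\G$-node with child $c$ which is true in the phase.
\end{itemize}
The root clause and the clauses of the true $\F$-nodes are omitted. The skeleton of this system comes from $S(f)$ by deletions. Call a phase \emph{long} if its length is at least $c'N^2$. The last phase is infinite, hence long.

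{\bf A-} \emph{Some long phase has an unsatisfiable skeleton.} Choose a minimal subsystem $K$ with an unsatisfiable skeleton. By Lemma \ref{tree}(2) it is a tree system, and by Lemma \ref{system} it has a solution of period $O(N)$. Give the other variables the constant values from Lemma \ref{tree}(2). A clause of $K$, holding at all times, implies the constraint it came from. Every other constraint has a literal in its skeleton clause which is true at all times, so it holds too. This is a periodic model of $f$.

{\bf B-} \emph{Every long phase has a satisfiable skeleton.} Shorten each finite long phase by Lemma \ref{short}. In the last phase, choose a letter $\gamma$ which occurs infinitely often. Mark, in order of time:
\begin{itemize}
\item the first position of the phase;
\item an occurrence of $\gamma$;
\item for each $\F$-node which is true in this phase, a position where its child is true;
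\item a later occurrence of $\gamma$.
\end{itemize}
Shorten the stretches between consecutive marks by Lemma \ref{short}. Then repeat forever the part from the first marked $\gamma$ up to, but excluding, the second. Prefix and period have total length $O(N^3)$.

Each phase still solves its system. The first letter of every phase and the last letter of every finite phase are unchanged. So the root constraint holds, as do the constraints of literal occurrences and of $\wedge,\vee,\X$, also across the boundaries between phases.

For an $\F$-node or $\G$-node $v$ with child $c$, the variable $z_v$ can be true only in phases where it was true before. For a $\G$-node these phases form a final segment, on which $z_c$ is true throughout. For an $\F$-node they form an initial segment. If this segment is finite and nonempty, $z_c$ was true in its last letter, which is unchanged. If it is infinite, $z_c$ is true at a mark inside the period. So all the constraints hold. \qed

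\head{Deciding minimal unsatisfiability at deficiency one}
The formula $\one(y)=\G(\neg y\vee\X\G\neg y)$ has no conjunction and says that $y$ is true at most once. We also use the following remark. In a formula built from literals with $\vee,\X,\F,\G$, replacing one literal by TRUE gives a valid formula. So a conjunction of such formulas is MU iff it is unsatisfiable and deleting any one conjunct makes it satisfiable.

\begin{theorem}(MU(1)-decision)\label{main}
MU(1)-decision is coNP-complete. Hardness holds with $\X$ and $\G$ as the only temporal operators.
\end{theorem}

\pf Tightness is decidable in polynomial time by (F2). An ultimately periodic model can be checked in polynomial time. Membership in coNP thus follows from Theorems \ref{tarsi} and \ref{small}.

For hardness we use 3-Partition, which is NP-complete with numbers in unary \cite{GJ}. We are given integers $a_1,\dots,a_{3m}$, strictly between $\beta/4$ and $\beta/2$, with sum $m\beta$. The question is whether they can be split into $m$ groups of sum $\beta$. Put $L=m(\beta+1)$, $S_0=\{0,\beta+1,2(\beta+1),\dots,L\}$, and $S_i=\{0,\dots,a_i-1\}$ for $i\geq1$. Let
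\[
f=\X^Lw\ \wedge\ \bigwedge_{i=0}^{3m}\one(y_i)\ \wedge\ \G\Big(\G\neg w\vee\bigvee_{i=0}^{3m}\bigvee_{s\in S_i}\X^sy_i\Big).
\]
It has $3m+2$ variables and $3m+2$ conjunctions, so $\delta(f)=1$.

In a model, $\G\neg w$ is false on $[0,L]$, and each $y_i$ is true at one time $t_i$ at most. So the sets $t_i-S_i$ cover $[0,L]$. The sizes of the $S_i$ add up to $L+1$, so the cover is a partition. This forces $t_0=L$, and the intervals of lengths $a_i$ tile the $m$ remaining gaps of length $\beta$. Conversely, a 3-partition gives such a tiling. Making $y_i$ true only at the right end of its tile, and $w$ only at $L$, gives a model.

Deleting any conjunct leaves a formula with a constant model. For the first conjunct, make every variable false. For $\one(y_i)$, make only $w$ and $y_i$ true. For the last conjunct, make only $w$ true. Hence $f$ is MU iff there is no 3-partition. \qed

\medskip
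The reduction uses $\G$ inside a disjunction. For clauses under a single outer $\G$, the problem is polynomial.

\begin{corollary}
MU(1)-decision is in P for conjunctions of formulas $\G(\X^{i_1}\ell_1\vee\dots\vee\X^{i_r}\ell_r)$, where the $\ell_j$ are literals.
\end{corollary}

\pf A tight formula of this shape is a tree system. Run the elimination of Lemma \ref{system}. If several variables remain, the formula is satisfiable. Otherwise, test whether the remaining pair is rotational, by trying the denominators allowed by the proof of Lemma \ref{rot}. By the proof of Lemma \ref{two}, a non-rotational pair has no solution on $\mathbb N$ unless, after translation and scaling, it belongs to a fixed finite table. \qed

\head{Larger deficiencies}

\begin{proposition}
MU($k$)-decision is coNP-hard for $k=2$, and PSPACE-complete for each fixed $k\ge3$.
\end{proposition}

\pf Membership in PSPACE holds for all formulas \cite{HSH}. Let $h$ be the conjunction of the four clauses $\pm x\vee\pm x'$ on two fresh variables. Then $\delta(f\vee h)=\delta(f)+1$, and $f\vee h$ is MU iff $f$ is. So it remains to prove PSPACE-hardness for $k=3$.

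We use periodic satisfiability, which is PSPACE-complete \cite{Or}. It asks whether $\psi=\G(C_0\wedge\dots\wedge C_{m-1})$ is satisfiable. Here each $C_j$ is a nonempty disjunction of terms $\X^\epsilon\ell$, with $\epsilon\in\{0,1\}$ and $\ell$ a literal over $v_0,\dots,v_{n-1}$. We may assume $C_0=v_0\vee\neg v_0$. Put $p=4nm$, $\rho(v_i)=i$ and $\rho(\neg v_i)=n+i$. Define
\begin{align*}
D&=\{\rho(\ell)-4nj+(1+\epsilon)p\ :\ \X^\epsilon\ell\text{ occurs in }C_j\},\\
\Sigma&=\{\sigma\ :\ p\le\sigma<2p,\ \ \sigma\bmod4n\ge2n\}.
\end{align*}
Let $f$ be the conjunction of the following seven formulas. It has four variables, so $\delta(f)=3$.
\[
\begin{array}{l}
(1)\ \X^{p-1}w\qquad(2)\ \one(y)\qquad(3)\ \G\big(\G\neg w\vee u\vee\bigvee_{0\le s<2n}\X^sy\big)\\[3pt]
(4)\ \G(\neg u\vee\X^pu)\qquad(5)\ \G(\neg u\vee\neg d)\qquad(6)\ \G(\neg d\vee\X^n\neg d)\\[3pt]
(7)\ \G\big(\bigvee_{\sigma\in\Sigma}\X^\sigma\neg u\vee\bigvee_{a\in D}\X^ad\big)
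\end{array}
\]
Call a time $t$ \emph{open} if $t\bmod p<2n$. Some $t+\sigma$ with $\sigma\in\Sigma$ is open iff $4n$ does not divide $t$. For $t=kp+4nj$ with $0\le j<m$, the open times in $t+D$ are exactly the times $(k+1+\epsilon)p+\rho(\ell)$ with $\X^\epsilon\ell$ in $C_j$.

In a model of $f$, formulas (1)--(4) allow $u$ to be false only on $2n$ consecutive residues modulo $p$. Drop a prefix so that these are the open times. By (5), $d$ is true only at open times. Make $v_i$ true at step $k$ iff $d$ is true at $(k+1)p+i$. By (6) and (7), this is a model of $\psi$.

Conversely, take a model of $\psi$. Make $w$ true only at $p-1$, $y$ true only at $2n-1$, and $u$ false exactly at the open times. Make $d$ true exactly at the times $(k+1)p+\rho(\ell)$ such that $\ell$ holds at step $k$. This is a model of $f$.

Finally, deleting any one of the seven formulas leaves a satisfiable conjunction. Variables not mentioned below are always false.
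\begin{itemize}
\item Without (1), no variable is needed. Without (2), make $w$ and $y$ always true. Without (3), make $w$ always true.
\item Without (4), make $w$ and $u$ true exactly on $[0,p-1]$.
\item Without (7), make $w$ and $u$ always true. Without (5), do the same and let $d$ alternate in blocks of length $n$. Then (7) holds because of $C_0$.
\item Without (6), take $w,y,u$ as in the converse above, and let $d$ be the negation of $u$.
\end{itemize}
So $f$ is MU iff $\psi$ is unsatisfiable. \qed

\section{Conclusion}

Minimal unsatisfiable LTL formulas have positive deficiency, and recognizing those of deficiency 1 is coNP-complete. The reason for the upper bound is that a satisfiable tight formula has a model of cubic size. The constant in this bound comes from a compactness argument, and we have not computed it. We have not determined the complexity at deficiency 2, which is coNP-hard and in PSPACE. It is the only level left open.

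\begin{thebibliography}{99}

\bibitem{AL} R.~Aharoni and N.~Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. {\em J. Combin. Theory Ser. A} 43, 1986.

\bibitem{AKRZ} A.~Artale, R.~Kontchakov, V.~Ryzhikov and M.~Zakharyaschev. The complexity of clausal fragments of LTL. In {\em LPAR}, 2013. arXiv:1306.5088.

\bibitem{BS10} F.~Blanchet-Sadri, B.~Blakeley, J.~Gunter, S.~Simmons and E.~Weissenstein. Classifying all avoidable sets of partial words of size two. In {\em Scientific Applications of Language Methods}, 2010.

\bibitem{BS09} F.~Blanchet-Sadri, N.~C. Brownstein, A.~Kalcic, J.~Palumbo and T.~Weyand. Unavoidable sets of partial words. {\em Theory Comput. Syst.} 45, 2009.

\bibitem{Cu} T.~W. Cusick. View-obstruction problems. {\em Aequationes Math.} 9, 1973.

\bibitem{DDK} G.~Davydov, I.~Davydova and H.~Kleine B\"uning. An efficient algorithm for the minimal unsatisfiability problem for a subclass of CNF. {\em Ann. Math. Artif. Intell.} 23, 1998.

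\bibitem{DS} S.~Demri and Ph.~Schnoebelen. The complexity of propositional linear temporal logics in simple cases. {\em Inf. Comput.} 174, 2002.

\bibitem{FKS} H.~Fleischner, O.~Kullmann and S.~Szeider. Polynomial-time recognition of minimal unsatisfiable formulas with fixed clause-variable difference. {\em Theor. Comput. Sci.} 289, 2002.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. {\em Computers and Intractability}. Freeman, 1979.

\bibitem{GK} V.~Giri and N.~Kravitz. The structure of Lonely Runner spectra. arXiv:2304.01462, 2023.

\bibitem{HSH} F.~Hantry, L.~Sa\"is and M.-S. Hacid. On the complexity of computing minimal unsatisfiable LTL formulas. arXiv:1203.3706, 2012.

\bibitem{KZ06} H.~Kleine B\"uning and X.~Zhao. Minimal false quantified Boolean formulas. In {\em SAT}, 2006.

\bibitem{KZ07} H.~Kleine B\"uning and X.~Zhao. An extension of deficiency and minimal unsatisfiability of quantified Boolean formulas. {\em JSAT}, 2007.

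\bibitem{KZ08} H.~Kleine B\"uning and X.~Zhao. Computational complexity of quantified Boolean formulas with fixed maximal deficiency. {\em Theor. Comput. Sci.} 407, 2008.

\bibitem{Ku00} O.~Kullmann. An application of matroid theory to the SAT problem. In {\em CCC}, 2000. Full version: ECCC TR00-018.

\bibitem{Ku03} O.~Kullmann. Lean clause-sets: generalizations of minimally unsatisfiable clause-sets. {\em Discrete Appl. Math.} 130, 2003.

\bibitem{KuZ} O.~Kullmann and X.~Zhao. Bounds for variables with few occurrences in conjunctive normal forms. arXiv:1408.0629, 2014.

\bibitem{LM} M.~L\"uck and A.~Meier. LTL fragments are hard for standard parameterisations. arXiv:1504.06187, 2015.

\bibitem{Or} J.~B. Orlin. The complexity of dynamic languages and dynamic optimization problems. In {\em STOC}, 1981.

\bibitem{Sch} V.~Schuppan. Towards a notion of unsatisfiable and unrealizable cores for LTL. {\em Sci. Comput. Program.} 77, 2012.

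\bibitem{SC} A.~P. Sistla and E.~M. Clarke. The complexity of propositional linear temporal logics. {\em J. ACM} 32, 1985.

\end{thebibliography}

\end{document}
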